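# Minimax Rates for Polynomial Dose-Response Functions From Many Small Overlapping Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal meta-mediation analysis (Wang, Yin, Li and Hong, 2020) learns a degree-$P$ dose-response function of a confounded mediator from many randomized trials. We determine how far it can be improved when treatment effects are small. We assume that effects add across trials, that each unit's effects on the mediator are comparable to their known averages and independent of its baseline mediator, and that mean direct effects, given those effects, are explained by trial characteristics.

If each of $N$ units enters at most one trial and effects have size $\delta$, every estimator has worst-case error at least of order $\min\{1,N^{-1/2}\delta^{-P}\}$. If every unit enters all of $K\ge P$ balanced trials, with combined effect size $\rho$ and no dominant trial, the minimax error is of exact order $\min\{1,N^{-1/2}\rho^{-J}\}$, uniformly in $K$. The worst case is over populations with given baseline moments, and $J$ is an explicit function of those moments. It never exceeds $\lfloor P/2\rfloor+1$ and is generically about $\sqrt{2P}$. It equals $\lfloor P/2\rfloor+1$ for every $P$ exactly for normal, gamma and beta baselines. Dropping the assumption on mean direct effects costs at most one more power of $\rho$ for the nonlinear coefficients.

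## 1 Introduction

An online platform often wants to know how revenue would respond to a change in a metric, such as search quality, that it cannot set directly. Wang et al. (2020) treat the metric as a mediator and model its dose-response function (DRF) as a polynomial. Their method, CMMA, regresses trial-level treatment effects on revenue against trial-level effects on powers of the mediator. Their application fits a cubic.

A typical A/B test moves the mediator by a small fraction $\delta$ of its standard deviation. Fitting a degree-$P$ curve to such movements resembles taking $P$ numerical derivatives, which suggests a sample size of order $\delta^{-2P}$. It is natural to ask whether this cost comes from summarizing the data, from the design, or from the causal model.

We show that when each unit enters one trial, access to unit-level data cannot remove the cost. However, Wang et al. also mention that a unit may enter several trials, and this changes the answer. A unit's mediator is affine in its assignments, however heterogeneous units are. Its $a$-th power therefore contains no interaction of order above $a$. As a result, a power of the *confounded mediator*, multiplied by a higher-order interaction of assignments, is a valid instrument. We prove that these instruments achieve the best possible rate.

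Under the assumptions in Section 4, our contributions are:

1. For disjoint trials, we prove a lower bound with exponent $P$. It holds even with no direct effects and a DRF common to all units.
2. For overlapping trials, we prove matching upper and lower bounds with exponent $J$, for all sample sizes and uniformly in the number of trials. We do the same for the nonlinear coefficients when direct effects are restricted only by a moment bound.
3. We determine the range of $J$, its generic value, and the baseline laws that maximize it in every degree.

## 2 Literature Review

Two lines of work are relevant.

### 2.1 Many experiments and weak instruments

Peysakhovich and Eckles (2018) use experiments as instruments. Kolesár et al. (2015) allow direct effects that are uncorrelated with first-stage effects. Bibaut et al. (2024) show that, for small effects, a trial-level regression approximates an average gradient of the DRF. Van der Laan, Kallus and Bibaut (2025) develop nonparametric inference for many disjoint experiments.

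Chen and Reiss (2011) give minimax rates for instrumental regression in terms of the spectrum of the conditional expectation operator. Han, Lane and Sokullu (2026) obtain such rates for weak instruments. In their Gaussian example, with instrument correlation $\rho$, the degree-$P$ Hermite polynomial has singular value $\rho^P$.

All these methods use functions of the assignment as instruments. In our model such instruments face the same $\rho^P$ barrier (Section 5.2). Our upper bound passes it for every $P\ge3$.

### 2.2 Control functions and random coefficients

Control functions exploit the structure of the first stage (Newey, Powell and Vella, 1999), and Guo and Small (2016) interpret them as additional instruments. They generally fail when first-stage heterogeneity is multidimensional (Kasy, 2011), as it is here. Hoderlein, Holzmann and Meister (2017) study that setting with a linear outcome equation.

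Two ingredients of our estimator are known. The polynomial structure of conditional moments in random-coefficient regression is used by Beran and Hall (1992). Interactions of independent instruments are used to remove direct effects by Zhang, Yao, Liu and Sun (2025), who estimate a linear effect and need a non-additive first stage. To our knowledge, the exponent $J$, its classification and the matching lower bounds are new.

## 3 Conceptual Framework

We observe $N$ independent copies of $(T,M,Y)$, where $T\in\mathbb R^K$ records assignments to $K$ trials.

**Definition 1.** The mediator and outcome are
$$
M=V+\sum_{k=1}^K\lambda_k\tau_kT_k,\qquad
Y=\sum_{p=1}^Pb_pM^p+\gamma^\top T+U .
$$
The variables $(V,U,\lambda,\gamma,b)$ are unobserved and specific to the unit. The vector $\tau$ is fixed. The target is $\beta=\mathbb Eb$, the coefficient vector of the average DRF.

This is the model of Wang et al., with effects added across trials and trial fixed effects set to zero. We call $V$ the baseline. We compare two designs.

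- **Disjoint trials:** $T\in\{0,1\}^K$ has at most one nonzero entry, with arbitrary probabilities.
- **Overlapping trials:** $T$ is uniform on $\{-1,1\}^K$. Here $V$ is the unit's mediator averaged over assignments.

Write $\delta=\max_k|\tau_k|$ and $\rho=\|\tau\|$. We treat $\tau$ as known and discuss estimating it in Section 5.2. For a vector $x$ and an index set $S$, let $x_S=\prod_{k\in S}x_k$. The norm of a polynomial is the Euclidean norm of its coefficients.

## 4 Identification

### 4.1 Assumptions

Fix a law $\nu$ on $\mathbb R$ with infinite support and all moments finite.

**Assumption 1 (Random assignment and ignorability).** $T$ is independent of $(V,U,\lambda,\gamma,b)$, and $\mathbb E[b\mid M,T]=\beta$. Also $\|b\|\le1$ and $\mathbb E[U^2+\|\gamma\|^2\mid V]\le1$.

**Assumption 2 (Effects on the mediator).** The vector $\lambda$ lies in $[1/2,3/2]^K$, has $\mathbb E\lambda_k=1$, and is independent of $V$. The first $4P$ moments of $V$ equal those of $\nu$.

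Assumption 2 is not among the assumptions of Wang et al., although their simulation also draws effects independently of the baseline. It permits arbitrary dependence among the $\lambda_k$. It also lets $U$ depend on both $V$ and $\lambda$.

**Assumption 3 (Direct effects).** $\mathbb E[\gamma\mid\lambda]=H\pi$, where $\pi$ is unknown and $H$ is a known $K\times d$ matrix of trial characteristics with orthonormal columns.

This is a mean-independence version of their trial-level condition, imposed jointly across trials.

**Assumption 4 (Relevance).** (i) $\rho>0$ and $\delta^2\le\rho^2/P$. (ii) $\|(I-HH^\top)\tau\|^2\ge\kappa\rho^2$ for a fixed $\kappa>0$.

All constants, including those in $O(\cdot)$ and $\asymp$, depend only on $(\nu,P,d,\kappa)$.

### 4.2 Instruments that contain the mediator

Define the residual $\mathcal E(\beta,\pi)=Y-\sum_p\beta_pM^p-T^\top H\pi$.

**Proposition 1.** *For overlapping trials under Assumptions 1–3,*
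$$\mathbb E[T_SM^a\,\mathcal E(\beta,\pi)]=0\qquad(0\le a<|S|\le P).$$
*If $a\le|S|-2$, this holds without Assumption 3, and with any values substituted for $\beta_1$ and $\pi$.*

*Proof.* The term $\sum_p(b_p-\beta_p)M^p$ has mean zero given $(M,T)$. Given the unit's unobserved variables, the rest of the residual is affine in $T$, whatever values replace $\beta_1$ and $\pi$. Its product with $M^a$ has degree at most $a+1$, so it is orthogonal to $T_S$ when $a\le|S|-2$.

If $a=|S|-1$, then at the true parameters the coefficient of $T_S$ in this product is
$$a!\sum_{k\in S}(\gamma-H\pi)_k\,\lambda_{S\setminus k}\,\tau_{S\setminus k}.$$
Its mean is zero by Assumption 3. ∎

### 4.3 The identifying order

An interaction of order $j$ carries a signal of order $\rho^j$. The following index is the highest order that we need.

**Definition 2.** $J(\nu,P)$ is the least $J$ such that every polynomial $h$ of degree at most $P$ satisfying
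$$\int v^ah^{(j)}(v)\,d\nu(v)=0\qquad(0\le a<j\le J)\tag{1}$$
is constant.

**Theorem 1.** *Let $J_0(P)$ be the least $J$ with $J(J+1)/2\ge P$.*

*(a) $J_0(P)\le J(\nu,P)\le\lfloor P/2\rfloor+1$.*

*(b) For each $P$, the lower bound is attained whenever the first $P-1$ moments of $\nu$ lie outside a certain proper algebraic set. It is attained by the lognormal law with parameters $(0,\sigma^2)$ for all but finitely many $\sigma>0$.*

*(c) The upper bound is attained for every $P$ if and only if $\nu$ is an affine image of a normal, gamma or beta law.*

The proof is in Appendix A.

## 5 Estimation and Lower Bounds

### 5.1 Estimation

**Algorithm 1** (overlapping trials).

1. Set $x=\tau/\rho$ and $J=J(\nu,P)$.
2. For each unit and each $j\le J$, compute $Z_j=\sum_{|S|=j}x_ST_S$.
3. Let $W$ stack $H^\top T$ and the variables $Z_jM^a$ for $0\le a<j\le J$.
4. Return the $\beta'$ that, together with some $\pi'$, minimizes $\|N^{-1}\sum_iW_i\,\mathcal E_i(\beta',\pi')\|$ over $\|\beta'\|\le1$, $\|\pi'\|\le1$.

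The $Z_j$ are coefficients of the polynomial $\prod_k(1+zx_kT_k)$, so Step 2 takes $O(KJ)$ operations per unit. Step 4 uses a set of sample averages whose number does not depend on $K$ or $N$.

### 5.2 Minimax rates

Let $\mathcal R=\inf_{\hat\beta}\sup\,(\mathbb E\|\hat\beta-\beta\|^2)^{1/2}$. The infimum is over all functions of the unit-level data. The supremum is over all populations satisfying the stated assumptions, with $\nu$, $\tau$ and $H$ fixed. Define $\mathcal R_{\mathrm{nl}}$ in the same way for $(\beta_2,\dots,\beta_P)$.

**Theorem 2.** *There is $\rho_0>0$ such that the following hold for all $N$ and $K$.*

*(a) For overlapping trials under Assumptions 1–4, with $\rho\le\rho_0$,*
$$\mathcal R\asymp\min\{1,\;N^{-1/2}\rho^{-J(\nu,P)}\}.$$
*Algorithm 1 attains this rate.*

*(b) For overlapping trials under Assumptions 1, 2 and 4(i), with $P\ge2$ and $\rho\le\rho_0$,*
$$\mathcal R_{\mathrm{nl}}\asymp\min\{1,\;N^{-1/2}\rho^{-J(\nu,P-1)-1}\}.$$

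*(c) For disjoint trials under Assumptions 1–3, with $0<\delta\le1$,*
$$\mathcal R\ge c\min\{1,\;N^{-1/2}\delta^{-P}\}.$$

*All three lower bounds remain true if $b=\beta$ for every unit. Those in (a) and (c) remain true if, in addition, $\gamma=0$.*

Appendix B proves the upper bounds, and Appendix C proves the lower bounds.

**Remark (ordinary instruments).** Choose a monic $h$ of degree $P$ with $\mathbb Eh^{(j)}(V)=0$ for $1\le j<P$. This is a triangular system in its coefficients. By Taylor's formula and Assumption 2,
$$\mathbb E[h(M)\mid T]-\mathbb Eh(V)=\mathbb E[(M-V)^P\mid T].$$
For overlapping trials this has $L^2$ norm $O(\rho^P)$. So every standardized function of $T$ has covariance $O(\rho^P)$ with $h(M)$.

The CMMA regression itself is singular in this design when $P\ge2$. Indeed, $\mathbb E[T_kM^2]=2\,\mathbb E[V]\,\mathbb E[T_kM]$ for all $k$, so two of its population regressors are collinear.

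**Remark (unknown $\tau$).** Appendix B allows any unit vector $x$ within a constant distance $\eta$ of $\tau/\rho$. The average $\hat\tau$ of $TM$ over half the sample satisfies $\mathbb E\|\hat\tau-\tau\|^2\le CK/N$. Thus $x=\hat\tau/\|\hat\tau\|$ qualifies with probability at least $1-CK/(N\rho^2)$. On that event, the upper bounds hold conditionally for the other half.

## 6 Examples

Consider a cubic DRF, as in the application of Wang et al. Theorem 1 gives $J(\nu,3)=2$ for every $\nu$. The instruments are $H^\top T$, $Z_1$, $Z_2$ and $Z_2M$, so pairwise interactions recover the cubic coefficient.

Suppose all effects have size of order $\delta$, and $K\delta^2$ is small. For a fixed small error, overlapping trials need on the order of $K^{-2}\delta^{-4}$ units. Disjoint trials need at least on the order of $\delta^{-6}$.

The table gives the exponents under Assumptions 1–4.

| Degree $P$ | 1 | 2 | 3 | 4 | 5 | 6 | 8 | 10 |
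|---|---|---|---|---|---|---|---|---|
| Disjoint (lower bound) | 1 | 2 | 3 | 4 | 5 | 6 | 8 | 10 |
| Overlapping; normal, gamma or beta moments | 1 | 2 | 2 | 3 | 3 | 4 | 5 | 6 |
| Overlapping; generic moments | 1 | 2 | 2 | 3 | 3 | 3 | 4 | 4 |

## 7 Conclusion

With small effects and disjoint trials, no estimator improves on the exponent $P$ in the worst case. Under our assumptions, overlapping trials reduce it to exactly $J(\nu,P)$, which lies between about $\sqrt{2P}$ and $\lfloor P/2\rfloor+1$.

The improvement relies on additivity across trials, and our calculation of its size relies on Assumption 2. The lower bounds range over baseline laws sharing the moments of $\nu$, so a particular law in that class may be easier. We have not determined the rate when the sample is too small to estimate the direction of $\tau$.

## A Proof of Theorem 1

Let $\mathcal D_r$ be the span of the operators $v^a\partial^i$ with $0\le a\le i\le r$. It has dimension $\binom{r+2}2$, and Leibniz's rule gives $\mathcal D_r\mathcal D_{r'}\subseteq\mathcal D_{r+r'}$.

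Say that $\mathcal D_r$ *detects* a polynomial $g$ if $\int\mathcal Lg\,d\nu\ne0$ for some $\mathcal L\in\mathcal D_r$. Setting $g=h'$ shows that $J(\nu,P)\le r+1$ exactly when $\mathcal D_r$ detects every nonzero $g$ of degree less than $P$.

**Part (a).** The lower bound follows by counting dimensions. For the upper bound, take $g\neq0$ and $i=\lceil(\deg g)/2\rceil$. Then $g^{(i)}$ is nonzero and has degree at most $i$. So $\mathcal L=g^{(i)}\partial^i$ belongs to $\mathcal D_i$, and
$$\int\mathcal Lg\,d\nu=\int(g^{(i)})^2d\nu>0.$$
Thus $\mathcal D_r$ detects every nonzero polynomial of degree at most $2r$. Take $r=\lfloor P/2\rfloor$.

**Part (b).** Let $m_n$ be the moments of $\nu$, and let $(n)_a$ denote the falling factorial. The functional $g\mapsto\int v^ag^{(a+e)}d\nu$ sends $v^n$ to $(n)_e(n-e)_am_{n-e}$, read as zero if $n<e$.

Form the square matrix of these values, with rows $n=0,\dots,P-1$. Its columns are the first $P$ pairs $(e,a)$, in lexicographic order, with $a+e<J_0(P)$. The determinant is a polynomial in $m_1,\dots,m_{P-1}$. It suffices to show that substituting the lognormal moments $m_n=t^{n^2}$, where $t=\exp(\sigma^2/2)$, gives a nonzero polynomial in $t$.

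Apply Laplace's expansion along the blocks of columns with a common $e$. Each term assigns every row $n$ to a block $e(n)$. It equals
$$\prod_n(n)_{e(n)}\;t^{\sum_n(n-e(n))^2}$$
times a signed product of nonzero Vandermonde determinants. The block sizes are fixed, so by the rearrangement inequality the nondecreasing assignment uniquely minimizes the power of $t$. That assignment has $e(n)\le n$, so its coefficient is nonzero.

**Part (c).** Call $\nu$ *classical* if some nonzero $\mathcal L\in\mathcal D_2$ has $\int\mathcal Lg\,d\nu=0$ for all polynomials $g$. Taking $g=1$ shows that $\mathcal L$ has no term of order zero. The condition is therefore Pearson's equation
$$\int(Ap'+Bp)\,d\nu=0\quad\text{for all polynomials }p,$$
with $\deg A\le2$, $\deg B\le1$ and $(A,B)\ne(0,0)$. Since $\nu$ has infinite support, this forces $A\ne0$ and $\deg B=1$.

We use the following standard classification (see Marcellán, Branquinho and Petronilho, 1994). The positive definite moment functionals satisfying such an equation are, up to affine maps, those of the Hermite, Laguerre and Jacobi weights. These are the normal, gamma and beta laws, and each is determined by its moments.

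Suppose $\nu$ is classical. For $r\ge2$, every operator in $\mathcal L\mathcal D_{r-2}\subseteq\mathcal D_r$ induces the zero functional. This subspace has dimension $\binom r2$, because a product of nonzero differential operators is nonzero. Hence the functionals induced by $\mathcal D_r$ span at most $\binom{r+2}2-\binom r2=2r+1$ dimensions. The same bound is immediate for $r=0,1$. So some nonzero $g$ of degree at most $2r+1$ is undetected. Taking $r=\lfloor P/2\rfloor-1$ gives $J(\nu,P)=\lfloor P/2\rfloor+1$ for $P\ge2$. The case $P=1$ follows from (a).

Now suppose $\nu$ is not classical. Since $\dim\mathcal D_2=6$, some nonzero $\mathcal L\in\mathcal D_2$ has $\int\mathcal Lv^n\,d\nu=0$ for $n\le4$. Let $n_0\ge5$ be the first degree at which this integral is nonzero, and put $r=n_0-3$. The operator $\mathcal L\partial^{n_0-5}\in\mathcal D_r$ detects every polynomial of degree exactly $2n_0-5=2r+1$. Lower degrees are detected as in (a). Thus $J(\nu,2r+2)\le r+1$, which is below the upper bound $r+2$. ∎

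## B Proof of the Upper Bounds in Theorem 2

Write $\Gamma_{ja}(h)=\int(v^ah)^{(j)}d\nu$. By Leibniz's rule, these functionals are related to those in (1) by a unitriangular transformation that preserves $j-a$. This has two consequences.

- **(F1)** $J(\nu,P)$ is the least $J$ for which the $\Gamma_{ja}$ with $0\le a<j\le J$ determine a polynomial of degree at most $P$ up to a constant.
- **(F2)** $J(\nu,P-1)+1$ is the least $J$ for which those with $0\le a<j-1$ and $j\le J$ determine it up to an affine function. To see this, apply Definition 2 to $h'$.

Throughout, $\rho\le1$.

**Lemma 1.** *If $|S|=j\le P$ and $\varphi$ is a polynomial of degree at most $2P$, then*
$$\mathbb E[T_S\varphi(M)]=\tau_S\big\{\mathbb E[\lambda_S]\,\mathbb E\varphi^{(j)}(V)+O(\rho^2\|\varphi\|)\big\}.$$

*Proof.* For each $k\in S$, apply the identity
$$\tfrac12\{\varphi(y+t)-\varphi(y-t)\}=\tfrac t2\int_{-1}^1\varphi'(y+tu)\,du.$$
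This gives $\mathbb E[T_S\varphi(M)]=\tau_S\,\mathbb E[\lambda_S\varphi^{(j)}(V+X)]$, where $X=\sum_k\lambda_k\tau_kT'_k$. The $T'_k$ are independent, uniform on $[-1,1]$ for $k\in S$ and on $\{-1,1\}$ otherwise.

Given $(V,\lambda)$, the variable $X$ has mean zero and $n$-th absolute moment at most $C_n\rho^n$. Expand in powers of $X$ and use the independence of $\lambda$ and $V$. ∎

Let $x$ be a unit vector with $\|x-\tau/\rho\|\le\eta$. Put
$$w=(I-HH^\top)x,\qquad c_j=\rho^{-j}\sum_{|S|=j}x_S\tau_S\,\mathbb E\lambda_S .$$
At $x=\tau/\rho$, Assumption 4(ii) gives $w^\top\tau\ge\kappa\rho$. Assumption 4(i) gives
$$c_j\ge2^{-j}\sum_{|S|=j}x_S^2\ge\frac{2^{-j}}{j!}\prod_{l=0}^{j-1}\Big(1-\frac lP\Big)>0 .$$
By Cauchy–Schwarz, moving $x$ by $\eta$ changes $c_j$ by at most $j(3/2)^j\eta$, and $w^\top\tau$ by at most $\eta\rho$. So for a small constant $\eta$ we have $c_j\ge c$ and $w^\top\tau\ge c\rho$. Cauchy–Schwarz also gives $\sum_{|S|=j}|x_S\tau_S|\le\rho^j$.

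**Part (a).** Bonami's inequality states that $\|g\|_r\le(r-1)^{j/2}\|g\|_2$ for $r\ge2$ and a degree-$j$ polynomial $g$ on the uniform cube (O'Donnell, 2014, Theorem 9.21). Apply it with Hölder's inequality, conditionally on the unit's unobserved variables. The conditional second moments of the entries of $WY$, $WM^p$ and $WT^\top H$ are then at most
$$C(1+V^{4P})+C(1+V^{2P})(U^2+\|\gamma\|^2).$$
This has bounded expectation.

Let $\xi$ be the largest distance between the sample and population means of $W\mathcal E(\beta',\pi')$ over the parameter set of Algorithm 1. The residual is affine in the parameters, so $\mathbb E\xi^2\le C/N$. The true parameters belong to the set, since $\|\pi\|=\|\mathbb E\gamma\|\le1$.

Let $(\hat\beta,\hat\pi)$ be the minimizer, and put
$$h(v)=\sum_p(\beta_p-\hat\beta_p)v^p,\qquad\Delta=\pi-\hat\pi,\qquad\Psi=h(M)+T^\top H\Delta.$$
Expectations involving $\Psi$ are over a fresh unit. Proposition 1 and the minimizing property give $\|\mathbb E[W\Psi]\|\le2\xi$.

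By Lemma 1,
$$\mathbb E[T\Psi]=\tau\,\Gamma_{10}(h)+H\Delta+O(\rho^3\|h\|)$$
in Euclidean norm. Both $w^\top T$ and $H^\top T$ are bounded linear combinations of entries of $W$, and $w^\top H=0$. Multiplying the display first by $w^\top$ and then by $H^\top$ gives
$$\rho|\Gamma_{10}(h)|+\|\Delta\|\le C(\xi+\rho^3\|h\|).\tag{2}$$

For $a<j$, the quantity $\mathbb E[Z_jM^aT^\top H\Delta]$ vanishes unless $a=j-1$. In that case its absolute value is at most
$$C\sum_k|x_k(H\Delta)_k|\sum_{|S|=j-1}|x_S\tau_S|\le C\rho^{j-1}\|\Delta\|.$$
Together with Lemma 1, this yields
$$\mathbb E[Z_jM^a\Psi]=c_j\rho^j\,\Gamma_{ja}(h)+O(\rho^{j+2}\|h\|+\rho^{j-1}\|\Delta\|).\tag{3}$$

By (2) and (3), $|\Gamma_{ja}(h)|\le C(\xi\rho^{-J}+\rho^2\|h\|)$ for $a<j\le J$. Since $h(0)=0$, (F1) gives the same bound for $\|h\|$. For small $\rho_0$ we conclude that $\|h\|\le C\xi\rho^{-J}$. Finally, $\|h\|\le2$ always.

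**Part (b).** Run Algorithm 1 with $\beta'_1=0$, $\pi'=0$, and only the instruments $Z_jM^a$ for $a<j-1$ and $j\le J(\nu,P-1)+1$. These are valid by Proposition 1. Equation (3) holds with $\Delta=0$ and $h=\sum_{p\ge2}(\beta_p-\hat\beta_p)v^p$. Conclude as before, using (F2). ∎

## C Proof of the Lower Bounds in Theorem 2

We construct two populations, with DRFs $0$ and $\epsilon h$. Their observed laws agree through order $J-1$ in the mediator shift $s=\tau^\top T$.

### C.1 Preliminaries

**The baseline.** The vector $(m_1,\dots,m_{4P})$ of moments of $\nu$ is interior to the convex hull of the curve $(v,\dots,v^{4P})$. Otherwise a separating hyperplane would give a nonzero nonnegative polynomial with zero $\nu$-integral. The vector remains interior when $v$ is restricted to $(-R,R)$, for some large $R$. Hence
$$\theta\mapsto\int(R^2-v^2)_+^{2P}\exp\Big\{\sum_{n=1}^{4P}\theta_n(v^n-m_n)\Big\}dv$$
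tends to infinity with $\|\theta\|$. At its minimizer, the normalized integrand is a density $f$ with the first $4P$ moments of $\nu$.

Let $\omega(v)=(R-|v|)_+$, so that $f\asymp\omega^{2P}$. Let $\mathcal B$ consist of the functions $F\in C^P(\mathbb R)$ such that $|F^{(i)}|\le C_F\,\omega^{2P-i}$ for $0\le i\le P$, normed by the least such $C_F$. It contains $f$. Multiplication by a polynomial is a bounded operator on $\mathcal B$. So is $F\mapsto\int_{-\infty}^vF$ on the subspace where $\int F=0$, as one sees by integrating from the nearer endpoint.

**The noise.** Let $q$ be the density proportional to $(u-\sin u)^2/u^6$. On the real line, $q\asymp(1+|u|)^{-4}$. It is entire, with $|q(\zeta)|\le Ce^{2|\operatorname{Im}\zeta|}(1+|\zeta|)^{-4}$. Thus $|q(u+\zeta)|\le Ce^{3|\zeta|}q(u)$ for real $u$. Cauchy's estimate on a circle of radius $n$ gives
$$|q^{(n)}|\le C^{n+1}q\qquad(n\ge0).\tag{4}$$
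Rescale $q$ to have second moment $1/4$. This preserves (4) and the order of the tails.

**Symbols.** A *symbol* is a series $F=\sum_{n\ge0}z^nF_n(v)$ with $\|F_n\|_{\mathcal B}\le C^{n+1}$. For small $\epsilon>0$, define
$$\widetilde F(v,u)=\sum_n(-\epsilon)^nF_n(v)\,q^{(n)}(u).$$
By (4) and Taylor's formula, for each real $t$,
$$|\widetilde F-F_0q|\le C\epsilon fq,\qquad\int\widetilde F\,du=F_0,\qquad\widetilde{e^{tz}F}(v,u)=\widetilde F(v,u-\epsilon t).\tag{5}$$
In particular, if the constant term $F_0$ is $f$, then $\widetilde F$ is a probability density with first marginal $f$.

**The multiplier.** Let $L$ be uniform on $P+1$ equally spaced points from $1/2$ to $3/2$. Vandermonde matrices are invertible, so there are functions $\ell_0,\dots,\ell_P$ with
$$\mathbb E[L^j\ell_i(L)]=\mathbf 1\{i=j\}\qquad(0\le i,j\le P).\tag{6}$$

### C.2 Matching the observed laws

**Lemma 2.** *Let $1\le J\le\deg h\le P$. For $0\le j<J$, let $0\le n_j\le j$ be integers such that $\Gamma_{ja}(h)=0$ for $0\le a<n_j$. Then there are symbols $F^1_L$, with constant term $f$, and symbols $B_{ji}$ with the following property. Define*
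$$F^0_{L,s}=F^1_L+z\sum_{j<J}\sum_{i=n_j}^j\frac{i!}{j!}\,s^{j-i}\ell_i(L)B_{ji},\tag{7}$$
$$p^0_s(m,y)=\mathbb E_L\widetilde F^0_{L,s}(m-Ls,\,y),\qquad p^1_s(m,y)=\mathbb E_L\widetilde F^1_L(m-Ls,\,y-\epsilon h(m)).$$
*For all sufficiently small $\epsilon$ and all real $s$,*
$$\iint\frac{(p^0_s-p^1_s)^2}{p^1_s}\le C\epsilon^2(s^{2J}+s^{14P}).\tag{8}$$

*Proof.* **Step 1: choosing $F^1$.** Put $h_z=(e^{zh}-1)/z$, which equals $h$ at $z=0$. For each $j<J$, define
$$C_j=f\sum_{a<n_j}\alpha_{ja}(z)(v^ah)^{(j)},\qquad A_j=\mathbb E[L^j]f+C_j,\qquad\Phi_j(\varphi)=\int A_j\,(\varphi h_z)^{(j)}dv.$$
We choose the $\alpha_{ja}(z)$ so that
$$\Phi_j(v^a)=0\qquad(0\le a<n_j).\tag{9}$$

This is a square linear system with coefficients analytic in $z$. At $z=0$, its matrix is the Gram matrix in $L^2(f)$ of the polynomials $(v^ah)^{(j)}$. These are nonzero and have distinct degrees, since $\deg h>j$, so the matrix is invertible. Its right side at $z=0$ is $-\mathbb E[L^j]\Gamma_{ja}(h)=0$.

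The solution is therefore analytic near zero and vanishes there. So $C_j$ is a symbol with zero constant term. Set $F^1_L=f+\sum_{j<J}\ell_j(L)C_j$. By (6), $\mathbb E_L[L^jF^1_L]=A_j$.

**Step 2: choosing $B_{ji}$.** Leibniz's rule writes $\Phi_j(\varphi)=\sum_{i=0}^j\int B_i\varphi^{(i)}$ for some symbols $B_i$. Suppose the sum starts at an index $l<n_j$. Taking $\varphi=v^l$ in (9) gives $\int B_l\,dv=0$. The antiderivative of $B_l$ is then a symbol, and integration by parts moves this term to index $l+1$. Repeating, we obtain symbols $B_{ji}$ with
$$\Phi_j(\varphi)=\sum_{i=n_j}^j\int B_{ji}\,\varphi^{(i)}dv\quad\text{for all smooth }\varphi.\tag{10}$$

**Step 3: agreement of derivatives.** Expand
$$\mathbb E_L\big[e^{zh(m)}F^1_L(m-Ls)-F^0_{L,s}(m-Ls)\big]=\sum_{n\ge1}z^n\Delta_n(m,s).$$
By (5), $p^1_s-p^0_s=\sum_{n\ge1}(-\epsilon)^n\Delta_n(m,s)q^{(n)}(y)$.

Integrate the left side of the expansion against a smooth $\varphi(m)$, and take the $j$-th derivative at $s=0$, where $j<J$. The first term gives
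$$\int A_j(\varphi e^{zh})^{(j)}=\int A_j\varphi^{(j)}+z\Phi_j(\varphi).$$
By (6), $\mathbb E_L[\ell_i(L)\varphi(v+Ls)]=s^i\varphi^{(i)}(v)/i!+O(|s|^{P+1})$. So the second term gives
$$\int A_j\varphi^{(j)}+z\sum_{i=n_j}^j\int B_{ji}\varphi^{(i)}.$$
The two are equal by (10). Since $\varphi$ is arbitrary,
$$\partial_s^j\Delta_n(m,0)=0\qquad(j<J,\ n\ge1).\tag{11}$$

**Step 4: the case $|s|\le1$.** Let $f_s(m)=\mathbb E_Lf(m-Ls)$, which is supported in $[-R-2,R+2]$. By (4) and (5),
$$p^1_s\asymp f_s(m)q(y),\qquad|p^1_s-p^0_s|\le C\epsilon f_s(m)q(y).$$
Where $\omega(m)<3|s|$, we have $f_s(m)\le Cs^{2P}$. This region contributes at most $C\epsilon^2s^{2P}\le C\epsilon^2s^{2J}$ to (8).

Where $\omega(m)\ge3|s|$, we have $\omega(m-Ls')\asymp\omega(m)$ for all $|s'|\le|s|$. The definition of $\mathcal B$ then gives $|\partial_s^J\Delta_n(m,s')|\le C^{n+1}\omega(m)^{2P-J}$. By (11) and Taylor's theorem,
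$$|p^1_s-p^0_s|\le C\epsilon|s|^J\omega(m)^{2P-J}q(y),\qquad p^1_s\ge c\,\omega(m)^{2P}q(y).$$
Since $J\le P$, this region also contributes at most $C\epsilon^2s^{2J}$.

**Step 5: the case $|s|>1$.** On the support of $f_s$, the shift $t=\epsilon h(m)$ satisfies $|t|\le C\epsilon|s|^P$. By (5) and (7),
$$p^0_s=f_s(m)q(y)\{1+O(\epsilon|s|^P)\},\qquad p^1_s=f_s(m)q(y-t)\{1+O(\epsilon)\}.$$
The ratio $q(y-t)/q(y)$ and its reciprocal are at most $C(1+|t|)^4$. Also $|q'|\le Cq$. Hence
$$|p^1_s-p^0_s|\le C\epsilon|s|^{5P}f_sq,\qquad p^1_s\ge c|s|^{-4P}f_sq.$$
This gives the bound $C\epsilon^2s^{14P}$. ∎

### C.3 The three constructions

In each case, normalize $h$ so that $h(0)=0$ and $\|h\|=1$.

Population 1 has the common DRF $\epsilon h$, has $\lambda_k=L$ for all $k$, and has density $\widetilde F^1_L$ for $(V,U)$ given $L$. Population 0 has DRF zero. Unless stated otherwise, $\gamma=0$ in both. By (5), Population 1 satisfies Assumptions 1–3 for small $\epsilon$. Its observed density given $T$ is $p^1_s$, where $s=\tau^\top T$.

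**Part (a).** Let $J=J(\nu,P)$ and $n_j=j$. By (F1), some nonconstant $h$ of degree at most $P$ has $\Gamma_{ja}(h)=0$ for $a<j<J$. Its degree is at least $J$, because $\Gamma_{j0}(h)\ne0$ at $j=\deg h$. So Lemma 2 applies.

Here (7) does not depend on $s$. Give Population 0 the multipliers $\lambda_k=L$ and the conditional density $\widetilde F^0_{L,0}$. It satisfies Assumptions 1–3, and its observed density is $p^0_s$. Since $\mathbb E|s|^n\le C_n\rho^n$, the $\chi^2$ divergence for one unit is at most $C\epsilon^2\rho^{2J}$.

**Part (b).** Let $J=J(\nu,P-1)+1$ and $n_j=\max(j-1,0)$. By (F2), some non-affine $h$ meets the vanishing conditions of Lemma 2. As in part (a), $\deg h\ge J$. Now (7) has the form $F^0_{L,s}=F^0_{L,0}+zsD_L$ for a symbol $D_L$.

In both populations set $\gamma=G\tau$, where $G$ is standard logistic. In Population 1, let $G$ be independent of everything else. In Population 0, give $(V,U,L,G)$ the density
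$$\widetilde F^0_{L,0}(v,u)+\epsilon\tanh(G/2)\,\widetilde D_L(v,u)$$
with respect to the product of Lebesgue measure, the law of $L$ and the logistic law. (The marginal of $G$ in this population may be slightly tilted.) The density is $fq\{1+O(\epsilon)\}$, and integrating out $(U,G)$ leaves $f$. So Assumptions 1 and 2 hold for small $\epsilon$ and $\rho_0$.

Under the logistic law, integration by parts gives $\mathbb E[\tanh(G/2)\psi(G)]=\mathbb E\psi'(G)$. Also $\widetilde{zD_L}=-\epsilon\,\partial_u\widetilde D_L$. The two observed densities are therefore
$$\mathbb E_G\,p^0_s(m,y-Gs)\qquad\text{and}\qquad\mathbb E_G\,p^1_s(m,y-Gs),$$
with $G$ logistic. By Cauchy–Schwarz, this averaging does not increase the left side of (8), whether or not $p^0_s$ is nonnegative. The divergence for one unit is again at most $C\epsilon^2\rho^{2J}$.

**Part (c).** Let $J=P$ and $n_j=\min(j,1)$. Take $h$ of degree $P$ with $\Gamma_{j0}(h)=0$ for $1\le j<P$, as in Section 5.2. In (7), the index $i=0$ occurs only with $j=0$. So by (6), $\bar Q=\mathbb E_LF^0_{L,s}$ does not depend on $s$.

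Expand (7) in the Bernstein basis:
$$F^0_{L,s}=\sum_{n=0}^P\binom Pn\Big(\frac{1+s}2\Big)^n\Big(\frac{1-s}2\Big)^{P-n}Q_{n,L}.$$
The basis functions are linearly independent and sum to one. Hence each $Q_{n,L}$ has constant term $f$ and satisfies $\mathbb E_LQ_{n,L}=\bar Q$.

To build Population 0, draw independent copies $L_0,\dots,L_P$ of $L$. Given them, draw $(V,U)$ from the density with symbol
$$\bar Q+\sum_{n=0}^P(Q_{n,L_n}-\bar Q).$$
Independently draw $I_k\sim\mathrm{Bin}(P,(1+\tau_k)/2)$ for each trial, and set $\lambda_k=L_{I_k}$.

The symbol has constant term $f$, so the whole vector $\lambda$ is independent of $V$, and Assumptions 1–3 hold. Given $\lambda_k=L$, the density of $(V,U)$ is $\widetilde F^0_{L,\tau_k}$. The observed density is therefore $p^0_{\tau_k}$ in the treated arm of trial $k$, and $p^0_0$ in every control arm. By (8), the divergence for one unit is at most $C\epsilon^2\delta^{2P}$.

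### C.4 Conclusion of the proof

Let $\zeta=\rho^J$ in parts (a) and (b), and $\zeta=\delta^P$ in part (c). Kullback–Leibler divergence is at most $\chi^2$ divergence and adds over independent units. Between the two samples it is therefore at most $CN\epsilon^2\zeta^2$.

Take $\epsilon=c\min\{1,N^{-1/2}\zeta^{-1}\}$ with $c$ small, so that this divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. The targets differ by a fixed positive multiple of $\epsilon$; in part (b) this holds because $h$ is not affine. Le Cam's two-point argument (Tsybakov, 2009, Chapter 2) then gives a minimax risk of at least a constant times $\epsilon$. ∎
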